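\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp error bounds for the mixed residual method]{Sharp error bounds for the mixed residual method for biharmonic equations in Barron spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

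\begin{abstract}
We study the mixed residual method for the clamped biharmonic equation in dimension $d$, with shallow networks of width $m$ and on the order of $n$ random collocation points. Bai, Gai and Lu bounded its mean squared error by a multiple of $m^{-\frac12-\frac1{3d}}+n^{-\frac14}$. For the same method and norms, and under a weaker assumption on the solution, we prove the bound
\[
m^{-\frac8{11}(1+\frac3d)}+n^{-\beta_d+\eps},\qquad
\beta_d=\min\Big\{1+\frac2d,\ \frac{8(d+6)}{11(d-1)}\Big\}.
\]
The exponent $\beta_d$ is optimal in every dimension. We construct minimizers of the empirical loss that attain it, on every smooth domain if $d\le12$, and on every smooth domain with a flat piece of boundary if $d\ge13$. We also show that the optimal exponent in the stability estimate of the method is $8/11$.
\end{abstract}

\maketitle

\section{Introduction}

Neural network solvers for partial differential equations are of interest mainly in high dimensions, where meshes are too expensive. Physics-informed neural networks (PINNs) \cite{RPK} minimize a squared residual at collocation points. The mixed residual method (MIM) \cite{MIM} does the same after rewriting a high-order equation as a system of lower order. An a priori analysis of either method should say how the error depends on the network width $m$ and on the number $n$ of points.

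For solutions in Barron spaces, MIM was analyzed for second-order equations in \cite{LTYZ} and for equations of higher order in \cite{BCDS}. The work closest to ours is that of Bai, Gai and Lu \cite{BGL} on the clamped biharmonic problem. Their main theorem bounds the mean squared error by a multiple of
\begin{equation}\label{old}
m^{-(\frac12+\frac1{3d})}+n^{-\frac14}.
\end{equation}
They control the loss by a Rademacher complexity, and the squared error by the square root of the loss.

Faster rates are known for losses. For second-order PINNs with Barron solutions, Xu, Li and Huang \cite{XLH} obtain $n^{-\frac12-\frac1{2(3d+1)}}$ up to a logarithm, and the optimistic bounds of Srebro, Sridharan and Tewari \cite{SST} give nearly $n^{-1}$ for noiseless data. After taking the square root, even the latter rate becomes $n^{-1/2}$. The obstacle is the $L^2$ boundary penalty. For second-order problems it controls only the $H^{1/2}$ norm, and stronger norms are reached by interpolation at a cost in the rate \cite{MZ}. Recent analyses avoid this difficulty by imposing the boundary values exactly \cite{TFZZ} or by working on a sphere \cite{LMX}.

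In this work we keep the method of \cite{BGL} and determine how much the penalty costs. We replace the square root by the optimal power $8/11$, and we find the exact sampling exponent in every dimension. The interior points determine this exponent for $d\le12$, and the boundary points determine it for $d\ge13$. In the second regime an $L^2$ bound for the boundary residual does not give the sharp rate. Our main technical step is a direct estimate of the pairing between this residual and a normal derivative of the error.

Section \ref{s2} states the results. Section \ref{s3} treats stability and the error decomposition, Section \ref{s4} proves the upper bounds, and Section \ref{s5} proves the lower bounds. Two auxiliary lemmas on networks are proved in the appendix.

\section{Set-up and Main results}\label{s2}

\subsection{Set-up of the PDE and MIM}
Let $d\ge2$, and let $\Omega\subset(0,1)^d$ be a domain with $C^\infty$ boundary $\Gamma$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and add a subscript $\Gamma$ for those of $L^2(\Gamma)$. Let $u^*$ solve
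\[
\Delta^2u=f\ \text{ in }\Omega,\qquad u=g,\quad\dn u=h\ \text{ on }\Gamma.
\]
MIM approximates $(u^*,\Delta u^*)$ by a pair $\bu=(\varphi_0,\varphi_1)$, using the loss
\[
\cL(\bu)=\|\Delta\varphi_1-f\|^2+\|\Delta\varphi_0-\varphi_1\|^2
+\lambda\big(\|\varphi_0-g\|_\Gamma^2+\|\dn\varphi_0-h\|_\Gamma^2\big)
\]
with a fixed $\lambda>0$. Take independent uniform points $X_1,\dots,X_n\in\Omega$ and $Y_1,\dots,Y_{\widehat n}\in\Gamma$, where $n,\widehat n\ge3$ and $\widehat n/n$ lies between two positive constants. The empirical loss is
\begin{align*}
\cL_n(\bu)={}&\frac{|\Omega|}n\sum_{j=1}^n\big(|\Delta\varphi_1-f|^2+|\Delta\varphi_0-\varphi_1|^2\big)(X_j)\\
&+\frac{\lambda|\Gamma|}{\widehat n}\sum_{j=1}^{\widehat n}\big(|\varphi_0-g|^2+|\dn\varphi_0-h|^2\big)(Y_j).
\end{align*}
As in \cite{BGL}, the error is measured by
\[
\cE(\bu)=\|\varphi_0-u^*\|_{H^1(\Omega)}^2+\|\varphi_1-\Delta u^*\|^2+\|\Delta\varphi_1-\Delta^2u^*\|^2.
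\]
We put $D=d-1$. Unless stated otherwise, constants, including those in $\lesssim$, may depend on $\Omega$, $\lambda$ and the bounds for $\widehat n/n$.

\subsection{Neural networks}
Let $\sigma_3(z)=z_+^3$ and $\Theta=\{(\omega,t)\in\R^d\times\R:|\omega|_1=1,\ |t|\le1\}$. For $\theta=(\omega,t)$ write $\ell_\theta(x)=\omega\cdot x+t$. The hypothesis class is
\[
\cF_m(B)=\Big\{\sum_{i=1}^m\gamma_i\sigma_3(\ell_{\theta_i}):\ \theta_i\in\Theta,\ \sum_{i=1}^m|\gamma_i|\le B\Big\}.
\]
We allow $t=1$ so that minimizers exist. The class of \cite{BGL}, which excludes this value, is dense in ours, so its minimizers are among ours. Define
\[
\cE_{m,n}=\max\big\{\cE(\bu):\ \bu\text{ minimizes }\cL_n\text{ over }\cF_m(B)^2\big\}.
\]

The variation norm $\|v\|_\cV$ is the least total variation $\|\mu\|$ of a signed measure on $\Theta$ with $v=\int\sigma_3(\ell_\theta)\,d\mu$ on $\Omega$. Its closed ball $\cV(B)$ is the closure of $\bigcup_m\cF_m(B)$ in $C^2(\overline\Omega)$. The spectral Barron norm $\|v\|_{\mathcal B^s(\Omega)}$ is the infimum of $\int(1+|\xi|^2)^{s/2}|\hat v|\,d\xi$ over the extensions of $v$ to $\R^d$.

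Parts (a) and (b) of the next lemma are known; see \cite{KB,BGL} and \cite{MSX}, respectively. Appendix \ref{app} gives a proof in our normalization.

\begin{lemma}\label{embed}
\textup{(a)} $\|v\|_\cV\le Cd^2\|v\|_{\mathcal B^4(\Omega)}$ with an absolute constant $C$.

\textup{(b)} $\|v\|_\cV\lesssim\|v\|_{H^{(d+7)/2}(\R^d)}$.

\textup{(c)} Let $H$ range over a bounded subset of the Schwartz space $\mathcal S(\R^d)$. If $N\ge1$, $x_0\in\R^d$ and $T$ is a matrix of norm at most $N$, then $\|H(T(\cdot-x_0))\|_\cV\lesssim N^3$.
\end{lemma}

\subsection{Main results}
Our only assumption on the solution is
\begin{equation}\label{hyp}
u^*\in\cV(B),\qquad\Delta u^*\in\cV(B).
\end{equation}
By Lemma \ref{embed}(a), it holds in the setting of \cite{BGL}, where $u^*\in\mathcal B^6(\Omega)$ and $B=c\|u^*\|_{\mathcal B^6(\Omega)}$ with a suitable $c$. The first result is the stability estimate.

\begin{theorem}\label{thmS}
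There is a constant $C_{\rm st}=C_{\rm st}(\Omega,\lambda)$ such that, under \eqref{hyp},
\[
\cE(\bu)\le C_{\rm st}\,B^{6/11}\cL(\bu)^{8/11}\qquad\text{for all }\bu\in\cV(B)^2.
\]
\end{theorem}

The main result involves the exponent
\[
\beta_d=\min\Big\{1+\frac2d,\ \frac8{11}\Big(1+\frac7{d-1}\Big)\Big\}
=\begin{cases}1+\dfrac2d,&d\le12,\\[8pt]\dfrac{8(d+6)}{11(d-1)},&d\ge13.\end{cases}
\]

\begin{theorem}\label{thmU}
Assume \eqref{hyp}. For every $\eps>0$ and all $m,n$,
\begin{equation}\label{main}
\E\,\cE_{m,n}\le C_\eps B^2\Big(m^{-\frac8{11}(1+\frac3d)}+n^{-\beta_d+\eps}\Big).
\end{equation}
If $m\ge2(n+\widehat n)$, the first term can be omitted. Moreover, with $n_0=\min\{n,\widehat n\}$ and an absolute constant $C_0$,
\begin{equation}\label{explicit}
\E\,\cE_{m,n}\le C_0C_{\rm st}B^2\Big[\big(|\Omega|+\lambda|\Gamma|\big)\Big(\frac1m+\frac{d\log^4n_0}{n_0}\Big)\Big]^{8/11}.
\end{equation}
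\end{theorem}

Both exponents in \eqref{main} exceed those in \eqref{old} for every $d$. We do not track the dependence of $C_\eps$ on $d$. Estimate \eqref{explicit} gives the dimension-free exponent $8/11$ with constants that are explicit apart from the stability constant of the domain.

We say that $\Gamma$ \emph{has a flat piece} if it contains a nonempty relatively open subset of a hyperplane.

\begin{theorem}\label{thmL}
Let $u^*$ be any solution with $u^*,\Delta u^*\in\cV(B/2)$.

\textup{(a)} Suppose that $d\le12$ or that $\Gamma$ has a flat piece. If $n$ is large and $m\ge2(n+\widehat n)$, then $\cE_{m,n}\gtrsim B^2n^{-\beta_d}$ with probability at least $1/2$.

\textup{(b)} Suppose that $\Gamma$ has a flat piece. For every large $m$ there is $\bu\in\cF_m(B)^2$ with
\[
\cL(\bu)\lesssim B^2m^{-(1+\frac3d)},\qquad\cE(\bu)\gtrsim B^2m^{-\frac8{11}(1+\frac3d)}.
\]
\end{theorem}

By (a), no bound valid for all minimizers and all smooth domains can have a larger sampling exponent than $\beta_d$, however smooth $u^*$ is. By (b), the exponent in Theorem \ref{thmS} is optimal. Part (b) also shows that the width term in \eqref{main} is attained by networks whose loss is within the approximation bound. We do not claim that this term is optimal for exact minimizers.

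\section{Stability and error decomposition}\label{s3}

In Sections \ref{s3} and \ref{s4} we normalize $B=1/2$, as we may by homogeneity. For $\bu\in\cV(B)^2$, the errors $e_0=\varphi_0-u^*$ and $e_1=\varphi_1-\Delta u^*$ then lie in $\cV(1)$. Put
\begin{gather*}
I=\|\Delta e_1\|^2+\|\Delta e_0-e_1\|^2,\qquad J_0=\|e_0\|_\Gamma^2,\qquad J_1=\|\dn e_0\|_\Gamma^2,\\
Z=\|e_1\|+\|\Delta e_1\|.
\end{gather*}
These quantities are bounded, $\cL=I+\lambda(J_0+J_1)$, and $Z^2\le2\cE$.

\subsection{Local approximation of neurons}
Cover $\overline\Omega$ by finitely many smooth embeddings $\kappa:F\to\overline\Omega$ of $F=[0,1]^q$ with $q=d$. Cover $\Gamma$ in the same way with $q=D$, so that the images of the open cubes already cover $\Gamma$. In a chart write $p_\theta=\ell_\theta\circ\kappa$.

A \emph{family of order} $k\in\{1,2,3\}$ is a family $a_\theta=c_\theta\,(p_\theta)_+^k$ in which $c_\theta(y)$ is smooth in $(\theta,y)$. The traces of the neurons and of their normal derivatives are families of orders $3$ and $2$. The Laplacians of the neurons form a family of order $1$. So do the neurons themselves, since $p_+^3=p^2p_+$.

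Fix a nonzero $\zeta\ge0$ in $C_c^\infty((0,1)^q)$. For dyadic $\delta\le1$, let $\zeta_\delta$ consist of a rescaled copy of $\zeta$ on each dyadic cube of side $\delta$. Let $Q_\delta$ be the projection onto piecewise polynomials of degree at most $3$ on these cubes that is orthogonal for the weight $\zeta_\delta$. On each cube it is bounded in $L^2$ and in $L^\infty$, uniformly in $\delta$.

\begin{lemma}\label{local}
For a family of order $k$, uniformly in $\theta$,
\begin{gather}
|a_\theta-Q_\delta a_\theta|^2\lesssim\delta^{2k}\big(|\nabla p_\theta|^2\one_{\{|p_\theta|\le C\delta\}}+\delta\big)\quad\text{on }F,\label{point}\\
\|a_\theta-Q_\delta a_\theta\|_{L^2(F)}^2\lesssim\delta^{2k+1}.\label{mean}
\end{gather}
\end{lemma}

\begin{proof}
If $p_\theta$ has no zero in a cube, then $a_\theta$ is smooth there and the error is $O(\delta^4)$. Otherwise the maximum of $|p_\theta|$ on the cube is $O(\delta|\nabla p_\theta(y)|+\delta^2)$ for every $y$ in it. This gives \eqref{point}. Let $T$ denote truncation at the levels $\pm C\delta$. Integration by parts yields
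\[
\int_F|\nabla p_\theta|^2\one_{\{|p_\theta|\le C\delta\}}=\int_F\nabla T(p_\theta)\cdot\nabla p_\theta\lesssim\delta,
\]
which gives \eqref{mean}.
\end{proof}

\subsection{Trace estimates and coercivity}

\begin{lemma}\label{trace}
In every boundary chart,
\begin{equation}\label{low}
\|Q_\delta(e_1\circ\kappa)\|_{L^2(F)}\lesssim Z\delta^{-1/2},\qquad
\|Q_\delta((\dn e_1)\circ\kappa)\|_{L^2(F)}\lesssim Z\delta^{-3/2}.
\end{equation}
Consequently $\|e_1\|_\Gamma\lesssim Z^{7/8}$ and $\|\dn e_1\|_\Gamma\lesssim Z^{5/8}$.
\end{lemma}

\begin{proof}
Let $\psi$ be $e_1\circ\kappa$ or $(\dn e_1)\circ\kappa$. Let $j_\kappa$ be the surface Jacobian and put $a=\zeta_\delta Q_\delta\psi/j_\kappa$. Then $a\in C_c^\infty((0,1)^D)$, and equivalence of norms on polynomials gives
\begin{gather*}
\|\partial^\alpha a\|_{L^2(F)}\lesssim\delta^{-|\alpha|}\|Q_\delta\psi\|_{L^2(F)}\quad(|\alpha|\le2),\\
\int_Fa\psi j_\kappa=\int_F\zeta_\delta(Q_\delta\psi)^2\gtrsim\|Q_\delta\psi\|^2_{L^2(F)}.
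\end{gather*}
Use normal coordinates $x=\kappa(y)-z\boldsymbol n$ and a fixed cutoff $\chi_0$ with small support that equals $1$ near $0$. In the two cases set
\[
w=a(y)\,z\,\chi_0(z/\delta),\qquad\text{respectively}\qquad w=a(y)\chi_0(z/\delta).
\]
The boundary values $(w,\dn w)$ are $(0,-a)$, respectively $(a,0)$. The norm $\|w\|_{H^2(\Omega)}$ is at most $C\delta^{-1/2}$, respectively $C\delta^{-3/2}$, times $\|Q_\delta\psi\|_{L^2(F)}$. Green's formula gives
\[
\Big|\int_Fa\psi j_\kappa\Big|=|(w,\Delta e_1)-(\Delta w,e_1)|\lesssim Z\|w\|_{H^2(\Omega)},
\]
and \eqref{low} follows.

Integrating the norm bound \eqref{mean} against the measure that represents $e_1$, we obtain
\[
\|e_1\|_\Gamma\lesssim Z\delta^{-1/2}+\delta^{7/2},\qquad\|\dn e_1\|_\Gamma\lesssim Z\delta^{-3/2}+\delta^{5/2}.
\]
Choose $\delta\asymp Z^{1/4}$, or let $\delta\to0$ if $Z=0$.
\end{proof}

\begin{lemma}\label{decomp}
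For all $\bu\in\cV(1/2)^2$,
\begin{align}
\cE&\lesssim I+J_0+J_1^{8/9}+|(e_0,\dn e_1)_\Gamma|,\label{dec1}\\
\cE&\lesssim I+J_0^{8/11}+J_1^{8/9}.\label{dec2}
\end{align}
\end{lemma}

\begin{proof}
We have $\|\nabla e_0\|^2=-(e_0,\Delta e_0)+(e_0,\dn e_0)_\Gamma$, and $\|e_0\|^2\lesssim\|\nabla e_0\|^2+J_0$ by Friedrichs' inequality. Hence $\|e_0\|_{H^1(\Omega)}^2\lesssim\|\Delta e_0\|^2+J_0+J_1$, and therefore
\[
\cE\lesssim\|e_1\|^2+I+J_0+J_1.
\]
By Green's formula,
\[
\|e_1\|^2=(e_1-\Delta e_0,e_1)+(e_0,\Delta e_1)+(\dn e_0,e_1)_\Gamma-(e_0,\dn e_1)_\Gamma.
\]
Each of the first two terms is at most $(I\cE)^{1/2}$. By Lemma \ref{trace}, the third is $O(J_1^{1/2}\cE^{7/16})$. Young's inequality gives \eqref{dec1}. The fourth term is $O(J_0^{1/2}\cE^{5/16})$, and another application of Young's inequality gives \eqref{dec2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}]
Since $I,J_0,J_1\lesssim\cL\lesssim1$, this follows from \eqref{dec2} and rescaling.
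\end{proof}

\section{Error bounds estimation}\label{s4}

Since $\cE$ is bounded, we may assume in the proof of \eqref{main} that $n$ is large, and we may discard events of probability $O(n^{-2})$.

\subsection{Bounds of the approximation error}
The rate in part (a) below is that of Siegel and Xu \cite{SX} and Siegel \cite{Sie}. We need it without any increase of $B$, so Appendix \ref{app} includes a proof by stratified sampling.

\begin{lemma}\label{approx}
Let $v\in\cV(B)$.

\textup{(a)} Some $v_m\in\cF_m(B)$ satisfies $\|v-v_m\|_{H^2(\Omega)}^2\lesssim B^2m^{-1-3/d}$.

\textup{(b)} Given fewer than $m$ continuous linear functionals on $C^2(\overline\Omega)$, some element of $\cF_m(B)$ gives them the same values as $v$.
\end{lemma}

Part (a) and the trace theorem imply
\begin{equation}\label{minloss}
\E\min_{\cF_m(B)^2}\cL_n\le\min_{\cF_m(B)^2}\cL\lesssim m^{-1-3/d}.
\end{equation}
The empirical loss involves $n+2\widehat n$ functionals of $\varphi_0$ and $2n$ functionals of $\varphi_1$. By part (b), its minimum is therefore zero when $m\ge2(n+\widehat n)$.

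\subsection{Estimation of the residuals}
We use \cite[Theorem 1]{SST} for the square loss. Let $\mathcal H$ be a class of functions bounded by $C_1$. Let $\mathfrak R_n$ be the supremum, over all choices of $n$ points, of its empirical Rademacher complexity. Then, with probability at least $1-n^{-2}$ over i.i.d.\ points $\xi_1,\dots,\xi_n$, every $z\in\mathcal H$ satisfies
\begin{equation}\label{sst}
\E z(\xi)^2\le\frac2n\sum_{j=1}^nz(\xi_j)^2+C\Big(\mathfrak R_n^2\log^3n+\frac{C_1^2\log n}n\Big),
\end{equation}
where $C$ is absolute. Suppose that $\mathcal H$ is the closed absolutely convex hull of a set with a $1/n$-net of cardinality $\mathcal N\ge2$ in the uniform norm. Then the standard bound for finite classes gives
\begin{equation}\label{massart}
\mathfrak R_n^2\le C(1+C_1^2)\,n^{-1}\log\mathcal N.
\end{equation}
We apply this to an expansion in a bounded orthonormal system, in the spirit of sampling recovery by $\ell^1$-minimization \cite{JUV}.

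\begin{lemma}\label{resid}
Let $\rho=n^{-1}\log^4n$. With probability $1-O(n^{-2})$, all $\bu\in\cV(1/2)^2$ satisfy
\[
I\lesssim\cL_n+\rho^{1+2/d},\qquad J_0\lesssim\cL_n+\rho^{1+6/D},\qquad J_1\lesssim\cL_n+\rho^{1+4/D}.
\]
\end{lemma}

\begin{proof}
Let $v$ be one of the four residuals, written in a chart. It is a sum of at most two integrals $\int a_\theta\,d\mu$ with $\|\mu\|\le1$ and families of order $k$. Here $(k,q)$ equals $(1,d)$, $(3,D)$ and $(2,D)$ for $I$, $J_0$ and $J_1$, respectively.

Let $\delta\ge1/n$. The range of $Q_\delta$ has a uniformly bounded $L^2(F)$-orthonormal basis with $O(\delta^{-q})$ elements. To obtain one, repeat each of the orthonormal polynomials of degree at most $3$ on all cubes, and multiply by the Walsh functions that are constant on the cubes.

Let $\mathcal H$ be the closed absolutely convex hull of this basis and of the functions $\delta^{-k}(a_\theta-Q_\delta a_\theta)$. We regard its elements as functions on $\overline\Omega$ or $\Gamma$ that vanish outside the chart. The generators are bounded by \eqref{point}, and they have a $1/n$-net of cardinality $n^{O(1)}$. Writing $v=Q_\delta v+(v-Q_\delta v)$, we see that
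\[
v\in C\big(\delta^{-q/2}\|v\|_{L^2(F)}+\delta^k\big)\mathcal H.
\]
Thus \eqref{sst} and \eqref{massart} give
\[
\|v\|_{L^2(F)}^2\lesssim\cL_n+\rho\big(\delta^{-q}\|v\|_{L^2(F)}^2+\delta^{2k}\big).
\]
Take $\delta^q$ comparable to a sufficiently large multiple of $\rho$, absorb the term containing $v$ on the right, and sum over the charts.
\end{proof}

\subsection{Estimation of the boundary term}
Lemma \ref{resid} and \eqref{dec2} give the boundary exponent $\frac8{11}(1+6/D)$. To replace $6$ by $7$, we estimate the last term of \eqref{dec1} directly.

Fix a small $\eps>0$ with $1/\eps\in\mathbb N$. In the rest of this section constants may depend on $\eps$. We write $a\lessapprox b$ if $a\le C_\eps n^{C\eps}b$, where the constant $C$ in the exponent depends only on $d$.

\begin{proposition}\label{pair}
Let $D\ge8$. With probability $1-O(n^{-2})$, all $e_0,e_1\in\cV(1)$ with $e_0(Y_1)=\dots=e_0(Y_{\widehat n})=0$ satisfy
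\[
|(e_0,\dn e_1)_\Gamma|\lessapprox n^{-\frac12(1+\frac7D)}Z^{5/8}+n^{-1-\frac2D}.
\]
\end{proposition}

By a partition of unity, it suffices to estimate $\int_Fv\psi$ in one boundary chart, where
\[
v=\chi\cdot(e_0\circ\kappa),\qquad\psi=(\dn e_1)\circ\kappa,
\]
and $\chi\in C_c^\infty((0,1)^D)$ is fixed. From now on $a_\theta=\chi\,(p_\theta)_+^3$, extended by zero, and $\kappa$ is extended smoothly to a neighborhood of $F$. We identify the sample points in $\kappa(F)$ with their preimages. Their density $\pi$ on $F$ is bounded above and below.

Set $\tau=n^{-(1-\eps)/D}$. For a three-dimensional subspace $U\subset\R^D$ define
\[
W_{\theta,U}(x)=1+\frac{\dist(\nabla p_\theta(x),U)}{\tau+|p_\theta(x)|}.
\]
Since $p_\theta$ and $\nabla p_\theta$ are uniformly Lipschitz,
\begin{equation}\label{weight}
1\le W_{\theta,U}\lesssim\tau^{-1},\qquad W_{\theta,U}(y)\lesssim(1+|x-y|/\tau)\,W_{\theta,U}(x).
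\end{equation}

We will predict each neuron from the samples with squared error about $\tau^7W_{\theta,U}$. This error is small for neurons whose gradients are close to $U$, and $U$ may be chosen separately at each point. The remaining neurons are transversal to each other, so their errors overlap little. This division is modeled on the broad--narrow method of Bourgain and Guth \cite{BG}.

All functions of $(x,\theta,U)$ below are Lipschitz with constants $n^{O_\eps(1)}$, uniformly in the sample. A \emph{net} will mean a fixed, sufficiently fine net of cardinality $n^{O_\eps(1)}$ in the relevant variables.

\begin{lemma}\label{kernel}
There are kernels $k_U\in C_c^\infty(\R^D)$ such that
\begin{gather}
\|k_U\|_{L^1}\lesssim1,\qquad|k_U(y)|\lesssim\tau^{-D}(1+|y|/\tau)^{-1},\label{k1}\\
|a_\theta-k_U*a_\theta|^2\lesssim\tau^{7-\eps}W_{\theta,U}\quad\text{on }F.\label{k2}
\end{gather}
\end{lemma}

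\begin{proof}
Let $k$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,2,3$. Let $P_U$ be the orthogonal projection onto $U$. For $\alpha\in\{1,\tau^\eps,\tau^{2\eps},\dots,\tau\}$ put
\[
T_\alpha=\tau\alpha^{1/6}P_U+\tau\alpha^{-1/8}(\Id-P_U),
\]
and let $K_\alpha$ be convolution with $k(T_\alpha^{-1}\cdot)/\det T_\alpha$. Define $k_U$ by
\[
\Id-k_U*{}=\prod_\alpha(\Id-K_\alpha).
\]
Since $D\ge8$, we have $\det T_\alpha=\tau^D\alpha^{1/2-(D-3)/8}\ge\tau^D\alpha^{-1/8}$. Expand the product. A term whose smallest index is $\alpha$ has a kernel with $L^1$ norm $O(1)$, uniform norm $O(\tau^{-D}\alpha^{1/8})$, and support radius $O(\tau\alpha^{-1/8})$. This proves \eqref{k1}, and it shows that $k_U$ is supported in a ball of radius $r=C\tau^{7/8}$. Note that $r^4\lesssim\tau^{7/2}$.

Fix $x\in F$. The product annihilates cubic polynomials. If $p_\theta$ has no zero within distance $r$ of $x$, Taylor's formula therefore bounds the error at $x$ by $O(r^4)$. Otherwise put $u=p_\theta(x)$ and $\eta=\nabla p_\theta(x)$. For $|y-x|\le r$ we then have $|p_\theta(y)|\lesssim r$ and
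\[
a_\theta(y)=\chi(x)\,\sigma_3(u+\eta\cdot(y-x))+O(r^4).
\]
It remains to treat this ridge function, and we may assume $\eta\ne0$.

On its profile, $K_\alpha$ acts as a one-dimensional convolution that reproduces cubics. The kernel of this convolution is supported in $[-w_\alpha,w_\alpha]$ and bounded by $C/w_\alpha$, where $w_\alpha=|T_\alpha\eta|$. Put $\gamma=\dist(\eta,U)$ and choose the smallest index $\alpha\ge\min\{\gamma,1\}$. Then
\[
w_\alpha\lesssim\tau\alpha^{1/6},\qquad\alpha\le\tau+\tau^{-\eps}\gamma.
\]
The factor $\Id-K_\alpha$ turns $\sigma_3$ into a function bounded by $C\tau^3\alpha^{1/2}\one_{[-C\tau,C\tau]}$.

Apart from the identity, each term in the product of the other factors has a kernel dominated by a constant times a convolution of uniform densities on symmetric intervals. Such a convolution is an even unimodal probability density, so its value at $z$ is at most $1/(2|z|)$. The error at $u$ is therefore $O\big(\tau^3\alpha^{1/2}\,\tau/(\tau+|u|)\big)$. Its square is at most
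\[
\frac{C\tau^7\alpha}{\tau+|u|}\le C\tau^{7-\eps}W_{\theta,U}(x).\qedhere
\]
\end{proof}

Next we replace convolution by sample values. The iteration uses a fresh batch at each step, like the golfing scheme of Gross \cite{Gross}.

\begin{lemma}\label{predict}
There are bounded linear operators $R_U$ on $C(F)$, depending only on the first half of the boundary sample, such that $R_Uv=v$ whenever $v$ vanishes at the sample points. With probability $1-O(n^{-2})$,
\begin{equation}\label{Rbound}
|R_Ua_\theta|\le A\,W_{\theta,U}^{1/2}\quad\text{on }F\text{ for all }\theta,U,\qquad\text{where }A=C\tau^{(7-\eps)/2}.
\end{equation}
\end{lemma}

\begin{proof}
Take $3/\eps$ disjoint batches of size $n'\asymp n$ from the first half. Define
\[
Kz(x)=\int_Fk_U(x-y)z(y)\,dy,\qquad K^{(j)}z(x)=\frac1{n'}\sum_y\frac{k_U(x-y)z(y)}{\pi(y)},
\]
where the sum runs over the points of batch $j$ in $F$. Put
\[
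R^{(0)}=\Id,\qquad R^{(j)}=\Id-K+(K-K^{(j)})R^{(j-1)},\qquad R_U=R^{(3/\eps)}.
\]
If $v$ vanishes at the sample points, then $K^{(j)}v=0$, and $R^{(j)}v=v$ by induction.

We show that $|R^{(j)}a_\theta|\le c_jW_{\theta,U}^{1/2}$, where
\[
c_0=C,\qquad c_j=C\tau^{(7-\eps)/2}+n^{-\eps/3}c_{j-1}.
\]
This is clear for $j=0$. Assume it for $j-1$, condition on the earlier batches, and fix $(x,\theta,U)$. Then $K^{(j)}R^{(j-1)}a_\theta(x)$ is an average of $n'$ independent variables with mean $KR^{(j-1)}a_\theta(x)$.

Divide these variables by $c_{j-1}W_{\theta,U}(x)^{1/2}$. By \eqref{weight} and \eqref{k1}, their absolute values and their second moments are then $O(\tau^{-D})$. Since $n\tau^D=n^\eps$, Bernstein's inequality bounds the probability of a deviation larger than $\frac12n^{-\eps/3}$ by $2\exp(-cn^{\eps/3})$. A union bound over a net, together with \eqref{k2}, proves the assertion for $j$. Finally,
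\[
c_{3/\eps}\lesssim\tau^{(7-\eps)/2}+n^{-1}\lesssim\tau^{(7-\eps)/2}.\qedhere
\]
\end{proof}

The transversality estimate is deterministic.

\begin{lemma}\label{broad}
Let $\mu$ be a probability measure on $\Theta$ and put $b(x)=\min_U\int W_{\theta,U}(x)\,d\mu(\theta)$. Then, uniformly in $\mu$ and in $e_1\in\cV(1)$,
\[
\Big(\int_F\psi^2b\Big)^{1/2}\lessapprox Z^{5/8}+n^{-4}.
\]
\end{lemma}

\begin{proof}
Let each of $p_0,\dots,p_3$ be one of the functions $p_\theta$ or the coordinate function $y_1$. We claim that, for $w_0,\dots,w_3\ge n^{-2}$,
\begin{equation}\label{jac}
\int_F|\nabla p_0\wedge\dots\wedge\nabla p_3|\prod_{i=0}^3\one_{\{|p_i|\le w_i\}}\lessapprox w_0w_1w_2w_3.
\end{equation}
Divide $F$ into $O(n^{D\eps})$ cubes of side at most $n^{-\eps}$. On each cube replace $p_i$ by its Taylor polynomial of degree $8/\eps$. The error in $C^1$ is $O(n^{-8})$. It therefore suffices to prove the bound on one cube, for these polynomials and with $2w_i$ in place of $w_i$.

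The norm of the wedge product is at most the sum of the absolute values of the $4\times4$ minors of the Jacobian matrix. For each minor, freeze the other $D-4$ variables and apply the area formula. By B\'ezout's theorem, each point of $\R^4$ has at most $(8/\eps)^4$ preimages at which the minor is nonzero. This proves \eqref{jac}.

For vectors $\eta_0,\dots,\eta_3$ we have
\[
|\eta_0\wedge\dots\wedge\eta_3|=|\eta_0|\prod_{i=1}^3\dist\big(\eta_i,\operatorname{span}(\eta_0,\dots,\eta_{i-1})\big),
\]
and each span lies in a three-dimensional subspace. Integrating successively in $\theta_3,\theta_2,\theta_1$ and using the definition of $b$, we get
\[
|\nabla p_0|(b-1)^3\le\iiint\frac{|\nabla p_0\wedge\nabla p_{\theta_1}\wedge\nabla p_{\theta_2}\wedge\nabla p_{\theta_3}|}{\prod_{i=1}^3(\tau+|p_{\theta_i}|)}\,d\mu^{\otimes3}.
\]
Also $(\tau+|p_\theta|)^{-1}\lesssim\sum_ww^{-1}\one_{\{|p_\theta|\le w\}}$, where the sum has $O(\log n)$ dyadic terms $w\in[\tau,C]$. Thus \eqref{jac} implies
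\begin{equation}\label{slab}
\int_F|\nabla p_0|\one_{\{|p_0|\le w_0\}}(b-1)^3\lessapprox w_0.
\end{equation}
The choice $p_0=y_1$, $w_0=1$ gives $\int_F(b-1)^3\lessapprox1$.

Write $\psi=\sum_\delta\psi_\delta$ over dyadic $\delta\le1$, with $\psi_1=Q_1\psi$ and $\psi_\delta=Q_\delta\psi-Q_{2\delta}\psi$ otherwise. By \eqref{mean} and \eqref{low},
\[
\int_F\psi_\delta^2\lesssim\min\{Z^2\delta^{-3},\delta^5\}.
\]
If $\nu$ represents $e_1$ and $\|\nu\|\le1$, then \eqref{point} and Jensen's inequality give
\[
\psi_\delta^2\lesssim\delta^5+\delta^4\int|\nabla p_\theta|\one_{\{|p_\theta|\le C\delta\}}\,d|\nu|(\theta).
\]
For $\delta\ge n^{-2}$, \eqref{slab} now yields $\int_F\psi_\delta^2b^3\lessapprox\delta^5$. By H\"older's inequality,
\[
\int_F\psi_\delta^2b\le\Big(\int_F\psi_\delta^2\Big)^{2/3}\Big(\int_F\psi_\delta^2b^3\Big)^{1/3}
\lessapprox\min\{Z^{4/3}\delta^{-1/3},\delta^5\}\le Z^{5/4}.
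\]
There are $O(\log n)$ such scales. For $\delta<n^{-2}$ use $\int_F\psi_\delta^2b\lesssim\delta^5/\tau$. The triangle inequality in $L^2(b\,dx)$ completes the proof.
\end{proof}

We now use the second half of the sample to bound the level sets of $v$. For this we apply Maurey's empirical method \cite{Pis} at each level separately, an idea also used in proofs of the restricted isometry property \cite{HR}.

\begin{proof}[Proof of Proposition \ref{pair}]
Fix a first half of the sample for which \eqref{Rbound} holds. Let $s$ and $t$ be dyadic, with $1\le s\le C/\tau$ and $n^{-2}\le t\le CA\tau^{-1/2}$. For a large constant $C_2$ put
\[
M=\Big\lceil C_2\log n\,\Big(\frac{A^2s}{t^2}+\frac{A\tau^{-3/2}}t\Big)\Big\rceil.
\]
Then $M\gtrsim C_2\tau^{-1}\log n$ and $M\lessapprox\tau^7st^{-2}+\tau^2t^{-1}$.

\emph{Step 1: an event independent of $e_0$ and $e_1$.} Given $\varsigma_1,\dots,\varsigma_M\in\{-1,0,1\}$ and $\theta_1,\dots,\theta_M$ in a net of $\Theta$, define
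\begin{gather*}
\overline W_U=\frac1M\sum_{i=1}^MW_{\theta_i,U},\qquad\overline r_U=\frac1M\sum_{i=1}^M\varsigma_iR_Ua_{\theta_i},\\
G=\big\{x\in F:\ \overline W_U(x)\le2s\text{ and }|\overline r_U(x)|>t/2\text{ for some }U\big\}.
\end{gather*}
There are at most $n^{C_\eps M}$ such sets. The second half of the sample misses a given one with probability at most $e^{-cn|G|}$. Hence, with probability $1-O(n^{-2})$, for all $s$ and $t$, each of these sets that contains no sample point has measure $O(M\log n/n)$. We work on this event.

\emph{Step 2: level sets.} Since $e_0\in\cV(1)$, there is an auxiliary random pair $(\varsigma,\vartheta)\in\{-1,0,1\}\times\Theta$ with $v=\E'[\varsigma a_\vartheta]$, where $\E'$ is its expectation. Let $b$ be the function of Lemma \ref{broad} for the law of $\vartheta$. Because $v$ vanishes at the sample points,
\[
v=R_Uv=\E'[\varsigma R_Ua_\vartheta]\qquad\text{for every }U.
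\]
In particular $|v|\lesssim A\tau^{-1/2}$.

Take $M$ independent copies of $(\varsigma,\vartheta)$. The variable $W_{\vartheta,U}(x)$ lies in $[1,C/\tau]$. The variable $\varsigma R_Ua_\vartheta(x)$ is bounded by $CA\tau^{-1/2}$, and its second moment is at most $A^2\E'W_{\vartheta,U}(x)$. By Bernstein's inequality and a union bound over a net of pairs $(x,U)$, some realization satisfies, for all $x$ and $U$,
\begin{gather*}
\tfrac12\E'W_{\vartheta,U}(x)\le\overline W_U(x)\le2\E'W_{\vartheta,U}(x),\\
|\overline r_U(x)-v(x)|\le t/2\quad\text{whenever }\E'W_{\vartheta,U}(x)\le4s.
\end{gather*}
Here we apply Bernstein's inequality with relative deviation $1/4$ in the first line, and with $t/4$ and $5s$ in the second. The remaining margin allows us to pass from the net to all $(x,U)$, and to move the $\theta_i$ into the net of $\Theta$.

For this realization, $G$ contains $\{|v|>t,\ b\le s\}$, and $v$ has no zero in $G$. Hence $G$ contains no sample point, and Step 1 gives
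\begin{equation}\label{level}
\big|\{|v|>t,\ b\le s\}\big|\lessapprox\frac{\tau^7s}{nt^2}+\frac{\tau^2}{nt}.
\end{equation}

\emph{Step 3: summation.} Let $S=\{t<|v|\le2t,\ s/2<b\le s\}$. If the first term in \eqref{level} is the larger one, the Cauchy--Schwarz inequality gives
\[
\int_S|v\psi|\le2t|S|^{1/2}\Big(\frac2s\int_F\psi^2b\Big)^{1/2}\lessapprox\tau^{7/2}n^{-1/2}\Big(\int_F\psi^2b\Big)^{1/2}.
\]
Otherwise $\int_S|v\psi|\lessapprox\tau^2/n$, because $\psi$ is bounded. There are $O(\log^2n)$ sets $S$, and $|v|\le2n^{-2}$ outside their union. Lemma \ref{broad} and $\tau\lessapprox n^{-1/D}$ finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmU}}

\begin{proof}[Proof of \eqref{main}]
First observe that $\frac89(1+4/D)\ge\beta_d$. Indeed, the left side is at least $1+2/D$ for $D\le14$, and at least $\frac8{11}(1+7/D)$ for $D\ge10$. On the event of Lemma \ref{resid}, estimate \eqref{dec2} therefore gives
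\begin{equation}\label{coarse}
\cE_{m,n}\lesssim(\min\cL_n)^{8/11}+\rho^{\beta_d}+\rho^{\frac8{11}(1+\frac6D)}.
\end{equation}

Suppose that $m<2(n+\widehat n)$. Since $6/D>3/d$, the last term is $O(m^{-\frac8{11}(1+3/d)})$. Jensen's inequality and \eqref{minloss} bound the expectation of the first term in the same way. This proves \eqref{main} in this case.

Suppose next that $m\ge2(n+\widehat n)$, so that $\min\cL_n=0$. For $d\le10$ we have $\frac8{11}(1+6/D)\ge1+2/d$, since this is equivalent to $3d^2-29d-22\le0$. Then \eqref{coarse} gives $\cE_{m,n}\lesssim\rho^{\beta_d}$.

For $d\ge11$ we use that $e_0$ vanishes at every $Y_j$ for every minimizer. By \eqref{dec1}, Lemma \ref{resid} and Proposition \ref{pair},
\[
\cE\lessapprox n^{-\beta_d}+n^{-\frac12(1+\frac7D)}\cE^{5/16}.
\]
Young's inequality yields $\cE\lessapprox n^{-\beta_d}+n^{-\frac8{11}(1+7/D)}\le2n^{-\beta_d}$. Since $\eps$ is arbitrary and $\beta_d\le2$, we obtain \eqref{main} without its first term.
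\end{proof}

\begin{proof}[Proof of \eqref{explicit}]
All constants in this proof are absolute. Put $V=|\Omega|+\lambda|\Gamma|$. The neurons, their Laplacians and their normal derivatives are bounded by $12$, and they are Lipschitz in $\theta$ for the $\ell^1$ norm. They therefore have $1/n$-nets of cardinality $(Cn)^{d+1}$. Applying \eqref{sst} and \eqref{massart} to the four residuals gives, with probability at least $1-4n_0^{-2}$,
\[
\cL\le2\cL_n+CVd\,n_0^{-1}\log^4n_0\quad\text{on }\cV(1/2)^2.
\]
On the complementary event we use $\cL\le CV$.

Draw $m$ neurons independently from each of the measures representing $u^*$ and $\Delta u^*$. The resulting residuals have mean zero and variance at most $C/m$ at each point. Thus $\E\min\cL_n\le\min\cL\le CV/m$. Theorem \ref{thmS} and Jensen's inequality give \eqref{explicit}.
\end{proof}

\section{Lower bounds}\label{s5}

\subsection{A boundary layer}
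The extremal error for Theorem \ref{thmS} is almost biharmonic, and it concentrates near a boundary set of codimension two in $\R^d$.

\begin{lemma}\label{layer}
Suppose that $\Gamma$ has a flat piece. For every large $N$ there is a smooth function $w$ with $\dn w=0$ on $\Gamma$ and
\begin{gather*}
\|w\|_\cV+\|\Delta w\|_\cV\lesssim1,\qquad\|\Delta^2w\|_{L^\infty(\Omega)}\lesssim N^{-11},\\
\|w\|_\Gamma^2\lesssim N^{-11},\qquad\|\Delta w\|^2\gtrsim N^{-8}.
\end{gather*}
\end{lemma}

\begin{proof}
Choose orthonormal coordinates $x=(x_1,x',x_d)$, centered on the flat piece, in which $\Omega$ agrees with $\{x_d>0\}$ on the ball $|x|<4r_0$. For $d=2$ the variable $x'$ is absent. Let $\gamma$ be smooth, even and supported in $1\le|\xi_1|\le2$, and let $\phi$ be smooth and compactly supported in $|x'|<r_0$. Take both real and nonzero.

Put $\Lambda=(\xi_1^2+N^{-2}|\xi'|^2)^{1/2}$ and $T_Nx=(Nx_1,x',Nx_d)$. For $y_d\ge0$ define
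\[
G_N(y)=\int_{\R^D}\gamma(\xi_1)\hat\phi(\xi')(1+\Lambda y_d)e^{-\Lambda y_d}e^{i(\xi_1y_1+\xi'\cdot y')}\,d\xi.
\]
These functions are real. Since $\Lambda\ge1$ on the support of the integrand, they are bounded in the Schwartz space of the closed half-space. Extend them to a bounded family in $\mathcal S(\R^d)$.

For $k>0$, the function $(1+kz)e^{-kz}$ has derivative zero at $z=0$, and
\[
(\partial_z^2-k^2)\big[(1+kz)e^{-kz}\big]=-2k^2e^{-kz}.
\]
Taking $k=N\Lambda$, we see that $G_N\circ T_N$ is biharmonic in $\{x_d>0\}$ and has zero normal derivative on $\{x_d=0\}$.

On $\{x_d\ge0,\ |x|\ge2r_0\}$, this function and its derivatives are $O(N^{-j})$ for every $j$. If $|(x_1,x_d)|\ge r_0$, this follows from the Schwartz bounds. Otherwise $|x'|\ge r_0$, and we expand $(1+\Lambda y_d)e^{-\Lambda y_d}$ in powers of $N^{-2}|\xi'|^2$ by Taylor's formula. The polynomial terms produce derivatives of $\phi$, which vanish at $x'$. The remainder contributes an arbitrarily high power of $N^{-1}$, because $\hat\phi$ decays rapidly.

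Let $\chi_1$ be a radial cutoff, equal to $1$ for $|x|\le2r_0$ and supported in $|x|\le3r_0$. Put
\[
w=N^{-5}\chi_1\cdot(G_N\circ T_N).
\]
The assertions on $\dn w$ and $\Delta^2w$ follow from the last two paragraphs. Both $N^5w$ and $N^3\Delta w$ have the form $H_N\circ T_N$ with $H_N$ bounded in $\mathcal S(\R^d)$. Lemma \ref{embed}(c) gives the bounds in $\cV$, and a change of variables gives $\|w\|_\Gamma^2\lesssim N^{-10}N^{-1}$.

For $N^3\Delta w$, the functions $H_N$ converge pointwise in $\{y_d>0\}$ to a nonzero multiple of
\[
\phi(y')\int\gamma(\xi_1)\xi_1^2e^{-|\xi_1|y_d+i\xi_1y_1}\,d\xi_1.
\]
Fatou's lemma now gives $\|\Delta w\|^2\gtrsim N^{-6}N^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thmL}}
We normalize $B=1$.

\begin{proof}[Proof of part \textup{(b)}]
Take $N^{11}=m^{1+3/d}$. For a small constant $c>0$, the pair $(u^*+cw,\Delta u^*+c\Delta w)$ belongs to $\cV(1)^2$ and has loss $O(N^{-11})$. By Lemma \ref{approx}(a), some $\bu\in\cF_m(1)^2$ lies within $O(N^{-11/2})$ of it in $H^2(\Omega)^2$. Then $\cL(\bu)\lesssim N^{-11}$, while $\|\varphi_1-\Delta u^*\|\gtrsim N^{-4}$ for large $m$.
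\end{proof}

\begin{proof}[Proof of part \textup{(a)}]
It suffices to find $e_0,e_1$ with $\|e_0\|_\cV+\|e_1\|_\cV\lesssim1$ such that, for all $j$,
\begin{gather}
\Delta e_1(X_j)=(\Delta e_0-e_1)(X_j)=0,\qquad e_0(Y_j)=\dn e_0(Y_j)=0,\label{invis}\\
\|e_1\|^2+\|\Delta e_1\|^2\gtrsim n^{-\beta_d}.\label{large}
\end{gather}
Indeed, after multiplying $e_0$ and $e_1$ by a small constant, the pair $(u^*+e_0,\Delta u^*+e_1)$ lies in $\cV(1)^2$ and has zero empirical loss. Apply Lemma \ref{approx}(b) to each component, with the functionals that occur in $\cL_n$. For the second component add the functional $z\mapsto(z,e_1)+(\Delta z,\Delta e_1)$. We obtain $\bu\in\cF_m(1)^2$ with $\cL_n(\bu)=0$. It is a minimizer, and $\cE(\bu)\ge\|e_1\|^2+\|\Delta e_1\|^2$ by the Cauchy--Schwarz inequality.

Fix a smooth function $\chi_2$ that equals $1$ near $0$ and is compactly supported in $|x|<1/2$.

\emph{The case $d\le12$.} The domain contains $2n$ disjoint balls of radius $r\asymp n^{-1/d}$. One of them, with center $x_0$, contains no $X_j$. Take $e_0=r^5\chi_2((\cdot-x_0)/r)$ and $e_1=\Delta e_0$. Lemma \ref{embed}(c) bounds their variation norms, \eqref{invis} is clear, and $\|\Delta e_1\|^2\asymp r^{d+2}\asymp n^{-1-2/d}$.

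\emph{The case $d\ge13$.} Take $w$ from Lemma \ref{layer} with $N^{11}=n^{1+7/D}$. For a sample point $z$ of either kind, let $r_z$ be the minimum of $1$ and the distance from $z$ to all other sample points. The functions $\chi_z=\chi_2((\cdot-z)/r_z)$ have disjoint supports. Put
\[
w_0=\sum_jw(Y_j)\chi_{Y_j},\qquad w_1=\sum_j\Delta^2w(X_j)\frac{|\cdot-X_j|^2}{2d}\chi_{X_j}.
\]
Then $e_0=w-w_0$ and $e_1=\Delta w-w_1$ satisfy \eqref{invis}.

For a fixed smooth profile $H$ supported in $|x|<1/2$ and for $s\ge0$,
\[
\Big\|\sum_zc_zH\Big(\frac{\cdot-z}{r_z}\Big)\Big\|_{H^s(\R^d)}^2\lesssim\sum_zc_z^2r_z^{d-2s}.
\]
For integer $s$ this follows from the disjointness of the supports, and in general by interpolation. We take $s=(d+7)/2$, so that $d-2s=-7$.

For $r\le1$ we have $\mathbb P(r_z<r\mid z)\lesssim nr^D$. Since $D>7$, this implies $\E[r_z^{-7}\mid z]\lesssim n^{7/D}$. Consequently,
\begin{align*}
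\E\|w_0\|_{H^s}^2&\lesssim n^{1+7/D}\|w\|_\Gamma^2\lesssim1,\\
\E\|w_1\|_{H^s}^2&\lesssim n^{1+7/D}\|\Delta^2w\|_{L^\infty(\Omega)}^2\lesssim N^{-11}.
\end{align*}
By Markov's inequality, $\|w_0\|_{H^s}\lesssim1$ and $\|w_1\|_{H^s}\lesssim N^{-11/2}$ hold together with probability at least $1/2$. On this event, Lemma \ref{embed}(b) bounds the variation norms of $e_0$ and $e_1$. For large $n$ we also have
\[
\|e_1\|\ge\|\Delta w\|-\|w_1\|\gtrsim N^{-4}=n^{-\beta_d/2},
\]
which is \eqref{large}.
\end{proof}

\begin{remark}
For $d\le12$, no method using the same data has a larger exponent on the class \eqref{hyp}. To see this, let $u^*$ be a small multiple of the bump in the first case, with a random sign and a random choice among the $2n$ balls. With probability at least $1/2$ all data vanish and the sign cannot be determined. The mean squared error is therefore at least $cB^2n^{-1-2/d}$.
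\end{remark}

\section{Conclusion}
For the clamped biharmonic equation, the mixed residual method has stability exponent $8/11$ and sampling exponent $\beta_d$. Both are optimal over smooth domains. Up to dimension $12$, the method attains the minimax exponent on the class \eqref{hyp}. From dimension $13$ on, boundary layers that the samples cannot detect determine the worst-case error, and $\beta_d$ tends to $8/11$ as $d\to\infty$.

Two questions remain open. One is whether strictly convex boundaries allow a larger exponent for $d\ge13$. The other is the exact dependence on the width for exact minimizers when $m<2(n+\widehat n)$.

\appendix
\section{Proofs of Lemmas \ref{embed} and \ref{approx}}\label{app}

\begin{proof}[Proof of Lemma \ref{embed}]
For $G\in H^4(-1,1)$ and $|z|\le1$, Taylor's formula reads
\[
G(z)=\sum_{j=0}^3\frac{G^{(j)}(0)}{j!}z^j+\frac16\int_0^1\big[G^{(4)}(s)\sigma_3(z-s)+G^{(4)}(-s)\sigma_3(-z-s)\big]\,ds.
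\]
The cubic polynomials are spanned by $(z+t)^3=\sigma_3(z+t)-\sigma_3(-z-t)$ for four fixed values of $t$. Hence, for $|\omega|_1=1$,
\begin{equation}\label{ridge}
\|G(\omega\cdot x)\|_\cV\le C\Big(\sum_{j=0}^3|G^{(j)}(0)|+\|G^{(4)}\|_{L^1(-1,1)}\Big)
\end{equation}
with an absolute constant. In particular $\|\cos(\xi\cdot x+c)\|_\cV\le Cd^2(1+|\xi|^2)^2$, and Fourier inversion gives (a).

For a Schwartz function $v$, Fourier inversion in polar coordinates gives
\[
v(x)=\int_{S^{d-1}}G_e(e\cdot x)\,de,\qquad G_e(z)=c_d\int_\R\hat v(se)|s|^{d-1}e^{isz}\,ds.
\]
By Plancherel's theorem,
\[
\int_{S^{d-1}}\|G_e\|_{H^4(\R)}^2\,de\lesssim\int_{\R^d}|\hat v|^2(1+|\xi|^2)^4|\xi|^{d-1}\,d\xi\lesssim\|v\|_{H^{(d+7)/2}}^2.
\]
Together with \eqref{ridge} and density, this proves (b).

For (c), apply the same representation to $H$. The derivatives $G_e^{(j)}$, $j\le3$, are uniformly bounded. The functions $G_e^{(4)}$ are bounded in $L^1(\R)$, because their Fourier transforms are bounded in $H^1(\R)$. Since $|T^\top e|_1\lesssim N$, estimate \eqref{ridge} and a change of variables give $\|G_e(T^\top e\cdot(x-x_0))\|_\cV\lesssim N^3$. Integrate over $e$.
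\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
Let $B=1$. The image of $\cV(1)$ under $k$ functionals is the convex hull of the compact set of images of the functions $\pm\sigma_3(\ell_\theta)$ in $\R^k$. Thus (b) follows from Carath\'eodory's theorem.

For (a) we may assume that $m$ is large and, by density, that $v$ is represented by a finitely supported measure $\mu$ with $\|\mu\|\le1$. The set $\Theta$ can be covered by $O(\delta^{-d})$ sets of diameter $\delta$. Hence $\mu$ is a sum of $O(\delta^{-d})$ measures $\mu_i$ with $\sum\|\mu_i\|\le1$, each of one sign, of mass at most $\delta^d$, and with support of diameter at most $\delta$.

Consider the measures on the support of $\mu_i$ that have the same sign as $\mu_i$ and the same moments in $\theta$ up to degree three. They form a polytope whose vertices have at most $\binom{d+4}3$ atoms. Choose independent random vertices $\widetilde\mu_i$ with means $\mu_i$, and set
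\[
v_i=\int\sigma_3(\ell_\theta)\,d(\widetilde\mu_i-\mu_i).
\]
Since $\ell_\theta(x)^3$ is cubic in $\theta$, the function $v_i$ vanishes on $\Omega$ outside a slab of width $O(\delta)$. In that slab its derivatives up to order two are $O(\delta^{d+1})$. By independence,
\[
\E\Big\|\sum_iv_i\Big\|_{H^2(\Omega)}^2\lesssim\delta^{-d}\delta^{2d+3}=\delta^{d+3}.
\]
The measure $\sum_i\widetilde\mu_i$ has total variation at most $1$ and $O(\delta^{-d})$ atoms. Choosing $\delta=Cm^{-1/d}$ proves (a).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCDS} M. Bai, J. Chen, R. Du and Z. Sun, \emph{Error analysis of the deep mixed residual method for high-order elliptic equations}, preprint, 2024.

\bibitem{BGL} M. Bai, K. Gai and S. Lu, \emph{A mixed residual method for biharmonic equations in spectral Barron spaces}, arXiv:2607.23080.

\bibitem{BG} J. Bourgain and L. Guth, \emph{Bounds on oscillatory integral operators based on multilinear estimates}, Geom. Funct. Anal. \textbf{21} (2011), 1239--1295.

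\bibitem{Gross} D. Gross, \emph{Recovering low-rank matrices from few coefficients in any basis}, IEEE Trans. Inform. Theory \textbf{57} (2011), 1548--1566.

\bibitem{HR} I. Haviv and O. Regev, \emph{The restricted isometry property of subsampled Fourier matrices}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169, Springer, 2017, 163--179.

\bibitem{JUV} T. Jahn, T. Ullrich and F. Voigtlaender, \emph{Sampling numbers of smoothness classes via $\ell^1$-minimization}, J. Complexity \textbf{79} (2023), 101786.

\bibitem{KB} J. M. Klusowski and A. R. Barron, \emph{Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls}, IEEE Trans. Inform. Theory \textbf{64} (2018), 7649--7656.

\bibitem{LTYZ} L. Li, X.-C. Tai, J. Yang and Q. Zhu, \emph{Priori error estimate of deep mixed residual method for elliptic PDEs}, arXiv:2206.07474.

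\bibitem{LMX} X. Liu, T. Mao and J. Xu, \emph{Optimal neural network approximation via empirical least squares with deterministic samples}, arXiv:2608.06687.

\bibitem{MIM} L. Lyu, Z. Zhang, M. Chen and J. Chen, \emph{MIM: A deep mixed residual method for solving high-order partial differential equations}, J. Comput. Phys. \textbf{452} (2022), 110930.

\bibitem{MSX} T. Mao, J. W. Siegel and J. Xu, \emph{Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform}, arXiv:2408.10996.

\bibitem{MZ} J. M\"uller and M. Zeinhofer, \emph{Notes on exact boundary values in residual minimisation}, arXiv:2105.02550.

\bibitem{Pis} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, Exp. 5.

\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, \emph{Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys. \textbf{378} (2019), 686--707.

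\bibitem{Sie} J. W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285.

\bibitem{SX} J. W. Siegel and J. Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math. \textbf{24} (2024), 481--537.

\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari, \emph{Optimistic rates for learning with a smooth loss}, arXiv:1009.3896. Conference version: \emph{Smoothness, low noise and fast rates}, Advances in Neural Information Processing Systems 23, 2010.

\bibitem{TFZZ} N. Tepakbong, J. Fan, X. Zhou and D.-X. Zhou, \emph{$H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems}, arXiv:2607.19167.

\bibitem{XLH} X. Xu, Y. Li and Z. Huang, \emph{Refined generalization analysis of the deep Ritz method and physics-informed neural networks}, Proceedings of the 42nd International Conference on Machine Learning, PMLR 267, 2025.

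\end{thebibliography}

\end{document}
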